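\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\begin{document}
\title{Convergence and Perpetual Cycles in Dynamic Network Formation with Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Must a network formed by self-interested agents eventually settle down? We answer this question for the connections model with decay factor $\delta\in(0,1)$ and link cost $c$, where myopic agents with i.i.d.\ values meet in random pairs and revise one link at a time. Call a value $f$ \textit{weak} if $(1-\delta^2)f<c$. If no weak type can ever obtain a link, the process converges almost surely for every population size. If weak types that can obtain links have positive probability, then in almost every sufficiently large population the process has a positive probability of cycling \textit{forever}, even after all types have been learned. Under uniform meetings, such a cycle can move social welfare by a constant fraction of its maximum. If medium-value types are also present, suitably unequal meeting probabilities make non-convergence nearly certain. When the prior mean covers the cost, incomplete information admits low-value agents, all of whom are weak, so it can destroy a guarantee of convergence that holds under complete information. For the symmetric model of Jackson and Wolinsky the threshold is $c=\delta-\delta^3$: nontrivial closed cycles never exist below it, and they exist above it in all sufficiently large populations.
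\end{abstract}

\section{Introduction}

Does a network shaped by self-interested agents ever stop changing? In the standard dynamic account \cite{Watts,JWa}, pairs of agents meet at random and form or sever links according to their current payoffs. Such a process ends either in a stable network or in a closed cycle of networks. For the connections model \cite{JW}, attention has gone mostly to the first possibility. Song and van der Schaar \cite{SvdS} introduced heterogeneous values that must be \textit{learned}, and showed that temporary ignorance can change the ultimate network permanently. They also showed that some sequence of meetings always leads to a stable network. This leaves open whether the random process must have an ultimate network at all.

We determine exactly the parameters and priors for which convergence is guaranteed at every population size, under both complete and incomplete information. Call an agent \textit{strong} if his own value justifies a link from someone three steps away, and \textit{weak} otherwise. If only strong agents can obtain links, the process converges almost surely. If enough weak agents of similar value can obtain links, the process can enter a cycle that no sequence of meetings will break. The number needed depends on their values and on the parameters, but not on the size or composition of the rest of society.

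Information matters because it decides who can obtain links. An agent whose value is below the cost stays isolated when types are public. He is admitted when types are private and the prior mean covers the cost, and he is always weak. So there are large societies that are certain to settle down if types are known from the start, but may never settle down if types are learned along the way.

The failure is not confined to a few flickering links. Under uniform meetings, social welfare can fluctuate forever by a fraction of its maximum that does not vanish as the population grows. Moreover, if medium-value types are present, there are unequal meeting probabilities that make non-convergence as likely as we wish. Under uniform meetings we prove only that its probability is positive. Our constructions also need large populations, and we make no attempt to optimize the constants.

\section{Literature Review}

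The connections model is due to Jackson and Wolinsky \cite{JW}. Watts \cite{Watts} studied its myopic dynamics and showed that the efficient star becomes unlikely as the population grows. Jackson and Watts \cite{JWa} showed that improving paths lead to a pairwise stable network or to a closed cycle, and gave examples of cycles for other payoffs. General conditions that exclude cycles appear in \cite{JWe} and \cite{Hellmann}. To our knowledge, it had not been determined whether, or when, the connections model itself has closed cycles. Since stable networks always exist in this model, a cycle cannot be obtained from a non-existence argument.

The closest negative results concern network creation games. Kawald and Lenzner \cite{KL} establish non-convergence for several such games, including a bilateral one, with payoffs based on total or maximum distance and with moves that may swap or rewire links. Bil\`o et al.\ \cite{Bilo} exhibit a cycle of improving moves in a bilateral game with distance-dependent link costs. Convergence theorems for other models of network formation appear in \cite{BG} and \cite{CM}. We keep the connections payoffs, with one common cost and all links available, and obtain a necessary and sufficient condition. Our cycles are closed and can be reached from the empty network.

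We use the model of incomplete information of \cite{SvdS}. A related model is studied in \cite{ZC}, where closed cycles are allowed for as a possible outcome of simulations. Foresighted agents are considered in \cite{SvdS2}. Our construction borrows two classical objects: the six-step cycle of Jordan's three-player matching pennies \cite{Jordan}, and the smallest polarity graph of Erd\H{o}s, R\'enyi and S\'os \cite{ERS}.

Section 3 sets out the model and Section 4 contains the results. Section 5 treats Bayesian learning, and Section 6 concludes. Lemmas and propositions are proved in the Appendix.

\section{Model}

We follow \cite{SvdS}, except that we allow unequal meeting probabilities, as in \cite{JWa}.

\subsection{Networks with Incomplete Information}

\subsubsection{Networks and Types}

There are $N\geq2$ agents. We identify the type of agent $i$ with his \textit{value} $f_i>0$. The values $f_1,f_2,\dots$ are i.i.d.\ with finite mean $\mu$, and the society of size $N$ consists of the first $N$ agents. A \textit{network} $g$ is a set of undirected links. We write $d_g(i,j)$ for distance, which is infinite if $i$ and $j$ are not connected. The networks $g+ij$ and $g-ij$ are $g$ with and without the link $ij$.

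\subsubsection{Payoff Structure}

Fix $\delta\in(0,1)$ and $c>0$, and put $\delta^\infty=0$. The payoff of agent $i$ is
\[
u_i(g)=\sum_{k\neq i}\delta^{d_g(i,k)-1}f_k-c\cdot\#\{j:ij\in g\}.
\]
His gross benefit from a link with $j$ is therefore
\begin{equation}\label{benefit}
b_{ij}(g)=\sum_{k\neq i}\left(\delta^{d_{g+ij}(i,k)-1}-\delta^{d_{g-ij}(i,k)-1}\right)f_k .
\end{equation}
As in \cite{SvdS}, agent $j$ is \textbf{low-value} if $f_j<c$, \textbf{high-value} if $(1-\delta)f_j\geq c$, and \textbf{medium-value} otherwise.

\subsection{Dynamic Network Formation Game}

\subsubsection{The Game}

The network is initially empty. In each period one pair is selected, independently of the past, according to fixed positive \textit{meeting probabilities}. Meetings are \textit{uniform} if these are all equal. The selected agents $i$ and $j$ observe each other's components. Agent $i$ \textit{consents} to $j$ if his expectation of $b_{ij}(g)$ is at least $c$. After the meeting, $ij$ is present if and only if both consent, and no other link changes. This is the stable optimistic equilibrium of \cite{SvdS}. A sequence of selected pairs is a \textit{selection path}.

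\subsubsection{Updating Rule}

Under \textit{complete information} all values are known. Under \textit{incomplete information}, two agents know each other's values if they are or have been connected, and otherwise use the prior. Section 5 considers another rule.

\section{Analysis}

We first express incentives as a count of agents. We then prove convergence for strong agents, construct cycles for weak agents, and draw the consequences for information and welfare.

\subsection{Stable States, Traps and Witnesses}

A \textit{state} consists of a network and a record of who knows whose value. It \textit{can emerge} if some finite selection path leads to it, and it is \textit{stable} if no meeting changes it. The process \textit{converges} if the network is eventually constant.

\begin{defn}
A trap is a set of two or more states that are reachable from one another and that no meeting can leave.
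\end{defn}

Knowledge only grows, so the states of a trap have different networks. Once a trap is entered, each of its states almost surely recurs forever.

\begin{defn}
Under complete information, agent $j$ is eligible if $f_j\geq c$. Under incomplete information, all agents are eligible if $\mu\geq c$, and none is eligible if $\mu<c$.
\end{defn}

An ineligible agent never obtains a link, because nobody consents to his first one.

\begin{defn}
The index of agent $j$ is the least integer $K\geq0$ with $(1-\delta)(1+K\delta)f_j\geq c$. He is strong if his index is at most $1$, that is, if $(1-\delta^2)f_j\geq c$. Otherwise he is weak.
\end{defn}

The high-value agents are those of index $0$. Every low-value agent is weak, and every other agent has index at most $\lceil 1/(1-\delta)\rceil$.

We call $k$ a \textit{witness of $j$ for $i$} if $k$ is $j$ or a neighbor of $j$, and $d_{g-ij}(i,k)\geq3$. Among agents of the same index, the index is the number of witnesses that a link requires.

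\begin{lem}\label{count}
\begin{enumerate}
\item Let $i,j$ be eligible and in different components of $g-ij$. If they have never been connected, or if $f_j\geq c$, then $i$ consents to $j$.
\item If $Z$ is the set of witnesses of $j$ for $i$, then
\[
b_{ij}(g)\geq(1-\delta)\Big(f_j+\delta\sum_{k\in Z}f_k\Big).
\]
Equality holds if $i$ and $j$ lie in one component of $g-ij$ of diameter at most $3$.
\item Suppose $i$ knows the values of $j$ and of the witnesses. If $j$ and at least $K$ witnesses have index at most $K$, then $i$ consents. If equality holds in part 2, $|Z|<K$, and $j$ and all witnesses have index at least $K$, then $i$ refuses.
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

\subsection{Convergence with Strong Agents}

\begin{prop}\label{conv}
Suppose every eligible agent is strong. From every state that can emerge, some selection path of length at most $N(N-1)$ leads to a stable state. Consequently the process converges almost surely.
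\end{prop}

\begin{proof}
See Appendix.
\end{proof}

Strong agents sever a link only if it lies in a triangle. Any two of them who are then left far apart can link directly, which creates no triangle. So there is always a way to run out of links to sever. Weak agents may be unwilling to make this direct repair.

\subsection{Cycles with Weak Agents}

Fix an index $K\geq2$, and put
\[
L=\max\{K,\lceil1/(1-\delta)\rceil\},\qquad s=2L+4 .
\]
Our traps have two parts. An \textit{oscillator} contains the links that keep changing. A \textit{frame} surrounds it and removes every incentive to change any other link.

\subsubsection{The Oscillator}

Let $n\geq K+1$. The oscillator of size $n$ has $r=2n+6$ disjoint cliques of $s$ vertices, called \textit{cells}. The members of a cell have \textit{positions} $0,\dots,s-1$, and one member is its \textit{leader}. The leaders are
\[
x_0,x_1,x_2,\ p_1,\dots,p_n\ \text{(position 1)},\qquad y_0,y_1,y_2,\ q_1,\dots,q_n\ \text{(position 2)}.
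\]
Subscripts of $x$ and $y$ are read modulo $3$.

The \textit{permanent links} are all $x_ex_{e+1}$, $y_ey_{e+1}$, $x_0p_i$ and $y_0q_j$. The \textit{switches} are the three \textit{rungs} $x_ey_e$ and the $n$ \textit{followers} $y_0p_i$. A \textit{configuration} consists of the cells, the permanent links and any set of switches, which are said to be \textit{on}.

The following pairs are called \textit{gaps}. They are the pairs that the frame will leave at distance $3$.
\begin{itemize}
\item[(G1)] Each end of a permanent link is paired with the $K$ members of the other end's cell in positions $3,\dots,K+2$.
\item[(G2)] Leader $y_e$ is paired with the $K+1$ members of $x_e$'s cell in positions $K+3,\dots,2K+3$. Leader $x_e$ is paired with the $K-1$ members of $y_e$'s cell in positions $K+3,\dots,2K+1$. Leader $y_0$ is paired with the $K-1$ members of each $p_i$'s cell in positions $K+3,\dots,2K+1$.
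\item[(G3)] All pairs $x_ey_{e-1}$, $y_0p_i$ and $p_iq_j$ are gaps.
\end{itemize}
The two ends of a gap lie in different cells and have different, nonzero positions. In a configuration, the \textit{score} that $v$ gives $w$ is the number of witnesses $k$ of $w$ for $v$ such that $vk$ is a gap.

\begin{lem}\label{osc}
In every configuration:
\begin{enumerate}
\item The ends of a permanent link give each other a score of at least $K$.
\item If two vertices of different cells form neither a permanent link nor a switch, one gives the other a score of at most $1$.
\item Leader $y_e$ gives $x_e$ more than $K$, and $p_i$ gives $y_0$ more than $K$.
\item Leader $x_e$ gives $y_e$ the score $K$ if rung $e-1$ is off, and $K-1$ otherwise. Leader $y_0$ gives $p_i$ the score $K$ if rung $0$ is off, and $K-1$ otherwise.
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

If consent amounts to a score of at least $K$, the switches obey the following rule.
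\begin{itemize}
\item[(R)] When rung $e$ is selected, it is left on if and only if rung $e-1$ is off. When a follower is selected, it is left on if and only if rung $0$ is off.
\end{itemize}
Starting with only rung $0$ on, exactly one rung can change at any time, and the rungs run through six \textit{phases}:
\[
100\to101\to001\to011\to010\to110\to100 .
\]
All followers can be turned off while rung $0$ is on, and any chosen ones can then be turned on while it is off. Hence the $6\cdot2^n$ configurations with these phases are reachable from one another.

\subsubsection{The Frame}

The frame has to meet three demands. It must keep almost everyone close, so that no new link is attractive. It must have no redundant link, since such a link would be severed. Finally, myopic agents must be willing to build it.

Call $k\neq i$ a \textit{private contact of $j$ for $i$} if $i$ and $k$ are not linked and $j$ is their unique common neighbor. A private contact is a witness, and remains one in every sub-network containing $jk$.

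\begin{lem}\label{frame}
For every $\ell_0$ there is $C_0=C_0(\delta,K,\ell_0)$ with the following property. For all $n\geq K+1$ and all integers $m\geq C_0n$, there is a network $F$ on $7sm$ vertices that contains the $r$ disjoint cells as an induced sub-network and satisfies:
\begin{itemize}
\item[(F1)] Gaps are at distance $3$. All other pairs are at distance at most $2$.
\item[(F2)] After any set of links between leaders is added, each end of each link of $F$ has at least $L$ private contacts for the other end.
\item[(F3)] The vertices are partitioned into stars contained in $F$, each with at least $\ell_0$ leaves. All cell members, and at least $7s$ other vertices, are centers. Some link of $F$ joins two leaves.
\item[(F4)] The remaining links of $F$ can be listed so that the following holds whenever all vertices are agents of index at most $L$. If $g$ consists of the stars and an initial segment of the list, then $b_{ij}(g)\geq c$ for every $ij\in g$, except possibly when $j$ is a leaf with no other link.
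\end{itemize}
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

\begin{prop}\label{trap}
There is $C=C(\delta,K)$ such that, if $n\geq K+1$ and at least $Cn$ eligible agents have index $K$, then a trap with the following properties can emerge, whatever the values of the other agents.
\begin{enumerate}
\item Every agent knows every value.
\item The trap has $6\cdot2^n$ networks. They differ only in the switches of an oscillator of size $n$, whose members have index $K$, and the switches obey (R).
\item Only the distances of gaps and of switch pairs vary. The distance between $p_i$ and $q_j$ is $2$ if follower $i$ is on, and $3$ otherwise.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix.
\end{proof}

\begin{prop}\label{likely}
For every $\varepsilon>0$ there is $C'=C'(\delta,K,\varepsilon)$ such that, if there are at least $C'$ eligible agents of index $K$ and at least $C'$ medium-value agents, then under some positive meeting probabilities a trap is entered with probability at least $1-\varepsilon$.
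\end{prop}

\begin{proof}
See Appendix.
\end{proof}

\subsection{Contrast with Complete Information}

Let $\alpha$ be the prior probability that an agent is both eligible and weak:
\[
\alpha=\begin{cases}
\Pr\left[c\leq f<\frac{c}{1-\delta^2}\right]&\text{under complete information,}\\[2pt]
\Pr\left[f<\frac{c}{1-\delta^2}\right]&\text{under incomplete information with }\mu\geq c,\\[2pt]
0&\text{under incomplete information with }\mu<c.
\end{cases}
\]

\begin{thm}\label{main}
Under either information structure, the following hold for almost every sequence of values.
\begin{enumerate}
\item If $\alpha=0$, the process converges almost surely, for every $N$ and all positive meeting probabilities.
\item If $\alpha>0$, then for all sufficiently large $N$ and all positive meeting probabilities, the process has a positive probability of entering a trap in which all values are known.
\item Suppose $\alpha>0$ and medium-value types have positive probability. For every $\varepsilon>0$ and all sufficiently large $N$, there are positive meeting probabilities, depending on the values, under which the process fails to converge with probability at least $1-\varepsilon$.
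\end{enumerate}
\end{thm}

\begin{proof}
If $\alpha=0$, then almost surely every eligible agent is strong, and Proposition \ref{conv} applies.

If $\alpha>0$, there is $K\geq2$ such that an agent is eligible and has index $K$ with positive probability. By the strong law of large numbers, the number of such agents grows linearly in $N$. Proposition \ref{trap} then gives part 2, because every finite selection path has positive probability. In part 3 the number of medium-value agents also tends to infinity, so Proposition \ref{likely} applies.
\end{proof}

Under complete information, $\alpha>0$ already implies the extra hypothesis of part 3. When $\mu\geq c$, the two information structures generate different processes only if low-value agents are present. Theorem \ref{main} shows that for every such prior, large societies with incomplete information have no guarantee of an ultimate network.

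\begin{exmp}
Let $\delta=0.8$ and $c=1$, and let values be $3$ or $0.5$ with equal probability. The value $3$ is strong, so under complete information the process converges almost surely. Since $\mu=1.75$, incomplete information admits the agents of value $0.5$, and parts 2 and 3 apply.

If $3$ is replaced by $1.2$, the comparison is reversed. The value $1.2$ is weak but exceeds $c$, so large societies can cycle under complete information. Under incomplete information $\mu<c$, and the network stays empty.
\end{exmp}

The symmetric connections model of \cite{JW} is the case $f_i\equiv\delta$. An \textit{improving path} in the sense of \cite{JWa} follows our rules, except that adding a link requires a strict gain for at least one end.

\begin{cor}
In the symmetric connections model, if $c<\delta-\delta^3$, then from every network an improving path of length at most $N(N-1)$ leads to a pairwise stable network. If $c>\delta-\delta^3$, then for all sufficiently large $N$ there is a closed cycle with more than one network.
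\end{cor}

\begin{proof}
Let $c<\delta-\delta^3$. Everyone is eligible, so the proof of Proposition \ref{conv} works from any network. Omit its first stage if $c=\delta-\delta^2$. Every move is then strictly improving, and at the end no improving move remains.

Let $c>\delta-\delta^3$. Apply Proposition \ref{trap} under incomplete information, with any prior that has an atom at $\delta$ and mean at least $c$, and with all realized values equal to $\delta$. Values are known in the trap, so no improving path leaves it. By Lemma \ref{osc}(3), each addition within it strictly benefits one end, so all its moves are improving.
\end{proof}

\subsection{Social Welfare}

One might hope that aggregate outcomes settle down approximately even when the network does not. The followers rule this out. Each is decided by an agent with little at stake, but shortens $n$ distances between other agents, and all of them respond to the same rung. Let $W(g)=\sum_iu_i(g)$, let $W^*_N=\max_gW(g)$, and let $g_t$ be the network in period $t$.

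\begin{thm}\label{welfare}
Suppose meetings are uniform and $\alpha>0$. There is $\eta>0$ such that, for almost every sequence of values and all sufficiently large $N$, a trap can emerge in which the stationary standard deviation of $W$ is at least $\eta W_N^*$. Once it is entered, almost surely
\[
\limsup_{t\to\infty}W(g_t)-\liminf_{t\to\infty}W(g_t)\geq2\eta W_N^* .
\]
\end{thm}

\begin{proof}
Take $K$ as in the proof of Theorem \ref{main}. For some $\beta>0$ and all large $N$, Proposition \ref{trap} applies with $n=\lfloor\beta N\rfloor$. Let $X_i$ indicate that follower $i$ is on. Apart from the pairs $p_iq_j$ there are only $O(n)$ gaps and switches, and their ends have values below $c/(1-\delta^2)$. Uniformly over the trap, therefore,
\[
W=W_0+\sum_{i=1}^nw_iX_i+O(n),\qquad w_i=\delta(1-\delta)\sum_{j=1}^n(f_{p_i}+f_{q_j})\geq\frac{2\delta c\,n}{1+K\delta},
\]
where $W_0$ does not depend on the state.

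Whatever the past, an advance of the phase has the same probability as the selection of any given follower. We obtain the stationary distribution by drawing these i.i.d.\ events over the infinite past, and drawing the current phase uniformly and independently of them. Each follower takes the state prescribed at its last selection. In particular $\Pr[X_i=1]=1/2$.

For $i\neq j$, the number of advances between the last selections of followers $i$ and $j$ equals $a\geq0$ with probability $2^{-a-1}$. Rung $0$ is off in three consecutive phases, so its correlations at lags $0,\dots,5$ modulo $6$ are $1,\frac13,-\frac13,-1,-\frac13,\frac13$. Hence
\[
\operatorname{Corr}(X_i,X_j)=\frac{64}{63}\left(\frac12+\frac1{12}-\frac1{24}-\frac1{16}-\frac1{96}+\frac1{192}\right)=\frac{13}{27}.
\]
The variance of $\sum_iw_iX_i$ is thus at least $\frac{13}{108}(\sum_iw_i)^2$, and the standard deviation of $W$ is at least a constant times $N^2$. On the other hand $W_N^*\leq N\sum_if_i\leq2\mu N^2$ for large $N$. Finally, every state of the trap recurs, and the range of a random variable is at least twice its standard deviation.
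\end{proof}

\section{Alternative Updating Rules}

Song and van der Schaar \cite{SvdS} also consider \textit{Bayesian learning by formation history}. Agents still learn the values of those to whom they become connected. In addition, they observe every selected pair and the resulting network, and apply Bayes' rule. This extra information can deter links, but it does not move the boundary between convergence and cycles.

\begin{prop}\label{bayes}
Suppose meetings are uniform and agents use Bayesian learning by formation history. Then parts 1 and 2 of Theorem \ref{main}, and Theorem \ref{welfare}, hold with the value of $\alpha$ for incomplete information. The one change is that in the trap, values are known within the main component, while isolated agents are publicly known to be low-value.
\end{prop}

\begin{proof}
See Appendix.
\end{proof}

\section{Conclusion and Future Research}

Whether myopic network formation in the connections model must converge depends on one inequality, $(1-\delta^2)f\geq c$, applied to the types that can obtain links. When it holds, society almost surely reaches a stable network. When it fails, a large society can cycle forever, with fluctuations of the same order as maximal welfare. Incomplete information changes the set of types to which the inequality must be applied. Its lasting effect can therefore be the absence of any ultimate topology.

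The main open question is how likely a trap is under uniform meetings. A stable network can always emerge as well \cite[Lemma 2]{SvdS}, so in part 2 of Theorem \ref{main} this probability lies strictly between $0$ and $1$. We do not know its behavior as $N$ grows, nor the smallest society with a trap. Our results also concern revisions of one link at a time. They do not cover the protocol of \cite{Watts}, in which agents may sever other links while forming a new one.

\appendix
\section*{APPENDIX}

\begin{proof}[Proof of Lemma \ref{count}]
Every term of (\ref{benefit}) is nonnegative. In part 1, the term for $j$ alone has expectation at least $c$.

In part 2, the term for $j$ is at least $(1-\delta)f_j$, and at least $(1-\delta)(1+\delta)f_j$ if $j$ is a witness. Any other witness $k$ moves from distance at least $3$ to distance $2$, and contributes at least $\delta(1-\delta)f_k$. If the diameter is at most $3$, these amounts are exact and nobody else comes closer.

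For part 3, replace the values involved by their minimum or their maximum, and use the definition of the index.
\end{proof}

\begin{proof}[Proof of Proposition \ref{conv}]
Ineligible agents stay isolated, so we consider only eligible ones. By Lemma \ref{count}, two high-value agents always consent to each other. So do any two agents with $d_{g-ij}(i,j)\geq3$: either they lie in different components, or each is his own witness. Thus a link can be severed only if it lies in a triangle.

First select every unlinked pair of high-value agents. These links are never severed. Then, for as long as possible, select either a linked pair that will sever, or a pair at distance at least $3$. This second stage never creates a triangle, so a link added during it is never severed. Each pair is therefore selected at most twice.

At the end, no link will be severed and all distances are at most $2$. An unlinked pair has no witnesses, and contains an agent who is not high-value. The other agent refuses him, so the state is stable.

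Hence, from any state that can emerge, the probability of becoming stable within $N(N-1)$ periods is bounded away from zero. Almost sure convergence follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{osc}]
Only leaders have links leaving their cells. So if $v,w$ are distinct leaders, every non-leader in $w$'s cell is a witness of $w$ for $v$. With (G1) and (G2), this proves part 1 and the first claim of part 3. All $n$ leaders $q_j$ are witnesses of $y_0$ for $p_i$, which proves the second claim.

In part 4, (G2) contributes $K-1$ in each case. The only leader forming a gap with $x_e$ is $y_{e-1}$, a neighbor of $y_e$. Without rung $e$, these two are within distance $2$ exactly when rung $e-1$ is on. For follower $i$, the only further candidate is $p_i$ himself. Without that follower, he is within distance $2$ of $y_0$ exactly when rung $0$ is on.

For part 2, a vertex in positions $3,\dots,K+2$ reaches all its gap partners in two steps through its own leader. Any other non-leader lies in at most one gap. So non-leaders give scores of at most $1$.

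For two leaders as in part 2, only (G3) can contribute. Each of $x_0,x_1,x_2,y_1,y_2$ lies in just one such gap. Also, $y_0$ forms a switch or a permanent link with every $p_i$ and $q_j$. This leaves pairs among the $p_i$ and $q_j$. Leader $q_j$ gives at most $1$ to $p_i$, counting $p_i$ himself, and gives $0$ to $q_{j'}$. Leader $p_i$ gives at most $1$ to $p_{i'}$, counting $y_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{frame}]
Choose primes $\ell<\ell'$ with $\ell>\ell_0$ and
\begin{equation}\label{ell}
(\ell-1-7s)\delta^3\geq1+L\delta .
\end{equation}
Every lower bound on $m$ used below is constant or linear in $r$, and so holds when $C_0$ is large.

\medskip\noindent\textit{Construction.} Take $m$ \textit{labels} and split them into \textit{planes}, each a copy of $\mathbb{F}_\ell^2$ or $\mathbb{F}_{\ell'}^2$. This is possible for all large $m$ because $\ell^2$ and $\ell'^2$ are coprime. A label $(\xi,\zeta)$ is \textit{axial} if $\xi=0$.

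The vertices are the triples $(a,\lambda,\pi)$ of a \textit{territory} $a\in\mathbb{Z}_7$, a label $\lambda$ and a position $\pi\in\mathbb{Z}_s$. The $s$ vertices with given $a$ and $\lambda$ form the \textit{block} $B(a,\lambda)$. Identify the cells with the blocks $B(0,\lambda)$ for $r$ axial labels. There are two kinds of links.
\begin{itemize}
\item \textit{Inner links} join each vertex of $B(a,\lambda)$ to all other vertices of $B(-a,\lambda)$. For $a=0$ this makes the block a clique.
\item \textit{Outer links} form a perfect matching between any two distinct blocks whose territories sum to $1$ or $3$.
\end{itemize}
Every nonzero residue modulo $7$ is a difference of two elements of $\{0,1,3\}$ in exactly one way. Hence:
\begin{itemize}
\item[(T)] For territories $b\neq b'$, exactly one $a$ has both $a+b$ and $a+b'$ in $\{0,1,3\}$.
\end{itemize}

We now specify the matchings. For a cell member $u$ and a position $\pi$, let $A(u,\pi)$ consist of $u$ and all members $v$ of other cells that have position $\pi$ and for which $uv$ is not a gap. List these sets, together with $s$ copies of $\{w\}$ for each cell member $w$. Each of the $2rs^2$ listed sets meets every cell at most once and contains no gap. Assign each to its own block of territory $3$, and assign the empty set to the other blocks of that territory.
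\begin{itemize}
\item[(M1)] The matching between a cell and a block with assigned set $A$ preserves positions, with one exception. If $A$ has a member in the cell, that member's position is exchanged with position $0$.
\item[(M2)] If the territories sum to $1$, and either one block is a cell or the labels lie in the same plane, the matching preserves positions.
\item[(M3)] Every other matching is a uniformly random cyclic shift of positions, chosen independently.
\end{itemize}

\medskip\noindent\textit{Proof of (F1).} Members of different cells are not linked, and can have common neighbors only in territories $1$ and $3$. The ends of a gap have different nonzero positions and lie in no common listed set. By (M1) and (M2), they have no common neighbor. Any other two members of different cells lie in some $A(u,\pi)$, and are both linked to position $0$ of its block.

Now take any other pair $u,v$, in territories $b,b'$. If they share a block, inner links put them within distance $2$. Otherwise take $a$ from (T) if $b\neq b'$, and take $a=1-b$ if $b=b'$.

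Suppose $a+b=0$, and let $\lambda$ be the label of $u$. Then $v$ lies in $B(-b,\lambda)$ or has a neighbor there, so $v$ is within distance $2$ of $u$. The case $a+b'=0$ is symmetric.

In the remaining case both sums are in $\{1,3\}$, and we may assume that $v$ is not in a cell. At least $m-r-\ell'^2-2\geq m/2$ blocks of territory $a$ are not cells, contain neither $u$ nor $v$, and have labels outside the plane of $v$. Their matchings with the block of $v$ are random. In each, independently, $u$ and $v$ have the same neighbor with probability $1/s$. So the probability that some such pair has no common neighbor is at most $(7sm)^2(1-1/s)^{m/2}<1$. Fix shifts for which none fails.

Finally, one end of a gap has a neighbor outside the cells, which is within distance $2$ of the other end. So gaps are at distance exactly $3$.

\medskip\noindent\textit{Proof of (F2).} Let $w\in B(a,\lambda)$ have an outer neighbor $u$ and an inner neighbor $k$. The territories of $u$ and $k$ differ, so by (T) all their common neighbors are in territory $a$. The neighbors of $k$ in that territory lie in $B(a,\lambda)$, where the only neighbor of $u$ is $w$. So $w$ is the unique common neighbor of $u$ and $k$.

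For the outer link $uw$, at least $s-1$ inner neighbors $k$ of $w$ are not linked to $u$. They are private contacts of $w$ for $u$.

For the inner link $kw$, we choose one of the territories $1-a$ and $3-a$ and call it \textit{good} for $w$. If $a\neq0$, then (T) applied to $a$ and $-a$ shows that one of the two has no links to territory $-a$, and we choose that one. If $a=0$, no outer neighbor of $w$ is linked to $k$, and we choose either. Vertex $w$ has at least $m-1$ outer neighbors in its good territory, and all are private contacts of $w$ for $k$.

Now add links between leaders. A new path of length at most $2$ has a leader at one end, and has its other end in territory $0$, $1$ or $3$. If $u$ above is a leader, then $k$ is in territory $6$ or $4$, so the pair $u,k$ is unaffected. Only pairs in which $k$ is a leader can therefore be affected.

For an outer link $uw$, this removes at most one private contact and leaves $s-2\geq L$. For an inner link $kw$ with $k$ a leader, use the neighbors of $w$ in the $s$ blocks assigned $\{w\}$. In every other cell they are linked only to position $0$, so they are linked to no leader and remain private contacts.

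\medskip\noindent\textit{Proof of (F3).} In each plane choose distinct slopes $\theta(a,\pi)$ for the $7s<\ell$ pairs $(a,\pi)$. Give the center $(a,(0,\zeta),\pi)$ the leaves
\[
\big(1-a,\ (\xi,\zeta+\theta(a,\pi)\xi),\ \pi\big),\qquad\xi\neq0 .
\]
These stars lie in $F$ by (M2), and they partition the vertices. The centers are exactly the vertices with axial labels, and an inner link at a non-axial label joins two leaves. This gives (F3).

The labels of a star form a line, and different stars have different lines. So the vertices of a star have distinct labels, and \textit{two stars share at most one label}.

\medskip\noindent\textit{Proof of (F4).} Let $G$ consist of the stars and the inner links. In $G$, only star links change labels, no link leaves a plane, and two leaves of one star are never linked.

Choose a set $O$ of outer links in which every vertex sends $L$ links to its good territory, as follows. Each plane sends at most $D=7s\ell'^2L$ links. Arrange the planes, of which there are more than $6D$, in a circle. Give the links sent by one plane distinct numbers in $\{D+1,\dots,2D\}$, and send link number $d$ to the plane $d$ steps ahead. Then two planes are joined by at most one link of $O$, and no three planes are pairwise joined. A path in $G\cup O$ that leaves a plane and returns to it has length at least $4$.

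List first the inner links, then $O$, then the remaining links. An agent of index at most $L$ has $(1-\delta)f\geq c/(1+L\delta)$. By (\ref{ell}), a link is worth at least $c$ to an agent if it brings at least $\ell-1-7s$ others strictly closer to him, to distance at most $4$. We verify (F4) in three steps.

\textit{(i) Inner links, while $g\subset G\cup O$.} Let $kw$ be inner, let $S$ be the star of $w$, and let $v\in S$, $v\neq w$. With $kw$, the distance from $k$ to $v$ is at most $d_S(w,v)+1\leq3$. We show that any path from $k$ to $v$ avoiding $kw$ is longer. This is clear if the path uses $O$.

Otherwise, let $w'$ be its first vertex in $S$. If $w'=w$, the path has length at least $2+d_S(w,v)$. If $w'\neq w$, the path has moved between two labels of $S$ without using $S$. No other star has both labels, so it has used links of two different stars, an inner link between them, and an inner link to enter $S$. Its length is then at least $4$. So $kw$ brings at least $\ell-1$ agents closer to $k$.

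\textit{(ii) Star links, while $g\subset G$.} Let $w$ be a leaf of the star $S$ with center $u$. The link $uw$ brings the other leaves of $S$ from distance at least $3$ to distance $2$ from $w$, so it is worth at least $c$ to $w$.

For its worth to $u$, we may assume that $w$ has an inner link $wk$. Let $S'$ be the star of $k$. With $uw$, all of $S'$ is within distance $4$ of $u$. The only label shared by $S$ and $S'$ is that of $w$.

Consider a path of length at most $4$ in $G-uw$ from $u$ to a leaf of $S'$. It first enters $S'$ at some $v$ by an inner link, and its at most three earlier links include a star link. If they involve two stars, they run from $u$ to a leaf, across an inner link, and to a center. Then $v$ is the center of $S'$ and is reached after four links, which is impossible.

So they involve a single star $S''$, which contains the labels of $u$ and $v$. We have $S''\neq S$, since otherwise the path would use $uw$. The path thus starts with an inner link and reaches $v$ after at least three links. The only axial label of $S''$ is that of $u$, so $v$ is a leaf. Leaves of $S'$ are not linked, so the path ends at $v$. There are at most $7s$ choices of $S''$, and each determines $v$. Hence $uw$ brings at least $\ell-1-7s$ leaves of $S'$ closer to $u$.

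\textit{(iii) Later stages.} Once all inner links are present, each end of each outer link, including the star links, has $L$ witnesses by the proof of (F2). Once $O$ is present, the same holds for each inner link. Lemma \ref{count} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{trap}]
\textit{Placement.} Let $E$ be the set of eligible agents of index $K$. Form a pool consisting of $E$, all medium-value agents, and one high-value agent if there is one. All its members are eligible and have index at most $L$. Remove fewer than $7s$ members of $E$ so that the pool has size $7sm$. If $C$ is large, at least $rs$ members of $E$ remain, and Lemma \ref{frame} applies with $\ell_0=1$.

Let $hz$ be a link of $F$ between two leaves. Place the pool on $F$, with members of $E$ in the cells and the high-value agent, if any, at $h$. The other agents are of three kinds.
\begin{itemize}
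\item A high-value agent becomes a \textit{copy} of $h$. He is linked to $h$, to all neighbors of $h$ in $F$, and to the other copies.
\item A medium-value agent, who must belong to $E$, becomes a \textit{pendant}, linked only to $z$.
\item A low-value agent is isolated.
\end{itemize}
Add the permanent links and any set of switches, and suppose for now that all values are known.

\medskip\noindent\textit{Distances.} The following facts hold for any set of links between leaders. By (F1), the main component has diameter at most $3$. Agent $z$ and all high-value agents are within distance $2$ of all its members. A pair at distance $3$ either contains a pendant or is a gap.

A path of length at most $2$ between the ends of a gap cannot pass through a copy, since $h$ would then give such a path in $F$. It must therefore use a link between leaders, and so lies within the cells. It follows that for members $v,w$ of different cells, the witnesses of $w$ for $v$ are exactly those counted by the score. They all have index $K$. By Lemma \ref{count}, $v$ consents to $w$ if and only if the score is at least $K$.

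By Lemma \ref{osc}, the switches obey (R), the permanent links are kept, and no other link forms between cells. Part 3 of the proposition also follows.

\medskip\noindent\textit{No other link is severed.} Everyone consents to a high-value agent. Let $ij\in F$ with $j$ not high-value, and let $k$ be a private contact given by (F2). Suppose a copy were linked to both $i$ and $k$. As $i$ and $k$ are not linked, neither is $h$, so $h\neq j$ would be another common neighbor. This is impossible. So the $L$ private contacts survive and $i$ consents to $j$. A copy can use the same private contacts as $h$.

Agent $z$ keeps a pendant because the pendant's value is at least $c$. The pendant keeps $z$ because all neighbors of $z$ in $F$ are witnesses.

\medskip\noindent\textit{No other link is formed.} Everyone refuses an isolated agent. Members of the main component other than $z$ refuse a pendant, who is weak and is his own only possible witness. Agent $z$ and the high-value agents have no witnesses to gain and are already linked to all other high-value agents, so they refuse every new link.

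For any remaining unlinked pair $i,j$, every witness of $j$ for $i$ forms a gap with $i$. If $i$ is outside the cells there is no witness, and $i$ refuses because $j$ is not high-value. Pairs of cell members were treated above. The $6\cdot2^n$ networks therefore form a trap.

\medskip\noindent\textit{The trap can emerge.} Use the following selection path.
\begin{enumerate}
\item Select the star links, and then the links listed in (F4). A link between different components forms by Lemma \ref{count}(1), since nothing has yet been severed. Within a component values are known, and the link forms by (F4).
\item Link each copy to $h$ and each pendant to $z$, using Lemma \ref{count}(1). Then select the remaining links of the copies, and the permanent links. At each moment the network contains $F$ and is contained in the final network with all switches off. The witnesses used above are therefore available, and these links form.
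\item Select twice in succession each pair of agents who are to be isolated. Then do the same for each such agent and $z$. Under incomplete information, each link forms and is severed, and afterwards all values are known. Under complete information nothing happens.
\item Select rung $0$. It forms, and the process is in the trap.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition \ref{likely}]
Repeat the previous construction with $n=K+1$, but let $E$ contain exactly $(r+7)s$ eligible agents of index $K$. Choose $\ell_0$ with $(r+7)s(L+1)^2/\ell_0<\varepsilon/2$. If $C'$ is large, the medium-value agents make the pool large enough for Lemma \ref{frame}. By (F3), all members of $E$ left in the pool can be placed at centers. Then no leaf is low-value, and at most $(r+7)s$ centers are.

Divide the pairs into ordered groups. The links of each star form one group. Each later pair of the selection path above forms its own group, in the order of that path. All other pairs form the last group. Give each pair in the $a$th group a meeting probability proportional to $\tau^a$.

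For small $\tau>0$, with probability at least $1-\varepsilon/2$, every pair is selected at least twice before any pair of a later group is selected. With probability at least $1-\varepsilon/2$, the first $L+1$ selections are distinct in every star with a low-value center. Suppose both events occur. It suffices to show that the additional selections of earlier pairs change nothing.

While the stars form, every center keeps his leaves, and every leaf keeps a center who is not low-value. A link to a low-value center is selected again only after he has $L+1$ leaves, so it is kept by Lemma \ref{count}(3). During the rest of step 1, all existing links are kept by (F4), since leaves have value at least $c$. From step 2 onward, they are kept for the same reasons as in the trap. The temporary links of step 3 shorten no distance between members of the main component.

Finally, step 3 has at most one temporary link at any time. So any pair already treated in that step contains an agent who is currently isolated, and whom the other knows to be low-value. That link does not form again. The process therefore enters the trap.
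\end{proof}

\begin{proof}[Proof of Proposition \ref{bayes}]
If $\mu<c$, all agents refuse whatever their values, so nothing is learned and no link forms. If all types are strong, every belief gives every agent an expected value of at least $c$. The process then coincides with the one under complete information. This covers $\alpha=0$.

For $\alpha>0$ we follow steps 1 and 2 of the selection path in the proof of Proposition \ref{trap}. We use the fact that nondecreasing functions of independent real random variables have nonnegative covariance, whenever it exists \cite{EPW}.

We claim that during these steps, the set of value vectors consistent with the public history is increasing. A link accepted within a component adds the conditions $b_{ij}\geq c$ and $b_{ji}\geq c$, which are increasing. Consider a meeting across components. Given the values in his own component, agent $i$ believes that the other values follow the product prior conditioned on an increasing event. His expectation of $f_j$ is therefore at least $\mu\geq c$. Both agents consent whatever their information, and the outcome reveals nothing. By induction, the claim holds and all links of steps 1 and 2 form.

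Now select one link $iz\in F$ again. It is kept, so $b_{iz}\geq c$ becomes public. For every value vector, an isolated agent gains at least $b_{iz}$ from a link with $z$. It is thus publicly known that he would form and keep such a link.

Select each isolated agent $j$ twice with $z$. No earlier action has depended on $f_j$, so $z$ consents at the first meeting. He severs at the second, which reveals to everyone that $f_j<c$. Nobody consents to $j$ again. All remaining decisions are made within the main component, where values are known. After rung $0$ is selected, the network evolves exactly as in Proposition \ref{trap}, and the proofs of the two theorems apply.
\end{proof}

\end{document}
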